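# COMPLETING THE INNER ITERATIONS CAN DESTROY THE CONVERGENCE OF THREE-MODE PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

The TUCKALS3 algorithm takes a single step towards the solution of each of its eigenproblems, whereas higher-order orthogonal iteration (HOOI) solves them completely. Special $l\times l\times l$ data matrices are constructed on which, with $l-5$ components per mode and exact arithmetic, the two behave in opposite ways. With any fixed finite number of inner steps, the algorithm converges to a global optimum from Tucker's start and from almost every other start. HOOI approaches a cycle that contains no stationary point, although each of its steps is uniquely determined. It does so from Tucker's start, and from a uniformly random start with probability tending to one as $l$ grows. In a second example, which has a fourth, uncondensed mode, HOOI fails in this way from almost every start.

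Key words: three-mode principal component analysis, alternating least squares, higher-order orthogonal iteration, simultaneous iteration, limit cycles.

## 1. The Tucker3 Model and Its Two Iterations

Least squares estimation in the three-mode model of Tucker [1966] leads to three coupled eigenproblems. Kroonenberg & de Leeuw [1980, Section 5] first outline an algorithm that solves these in turn. To save computation they then replace each solution by one step of simultaneous iteration, and report the experience that this does not alter the point of convergence. For the one-step algorithm, TUCKALS3, they show that limit points are stationary, under a positive definiteness assumption.

The complete iteration has since become standard under the name HOOI [De Lathauwer, De Moor & Vandewalle, 2000]. With one component in every mode it is known to converge [Uschmajew, 2015]. For more components, Xu [2018] proved that its subspaces converge to a stationary point if all eigenproblems have a positive eigenvalue gap at some limit point. He also observed that at an exact tie the algorithm may leave a stationary point, by selecting another maximizer. The recent analysis of HOOI by Li, Wang & Yang [2026, Note 2] again involves these gaps. Fahrbach & Ghadiri [2025, Note 1] give data on which HOOI performs poorly, but there it stays at a fixed point.

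We show that the theorem of Kroonenberg & de Leeuw cannot be extended to the complete iteration. Its conclusion can fail although all matrices involved are positive definite, no tie ever occurs, and the recommended start is used. On the same data every fixed finite number of inner steps leads to the least squares solution. We know of no earlier example in which HOOI has no stationary limit point.

The six-step pattern of our cycle is borrowed from Powell [1973], who constructed functions of three scalar variables on which coordinate search approaches a nonstationary loop. What is added here is a realization within the Tucker3 problem, with a family of cycles that attracts nearly all starts.

## 2. The Description of the Algorithms and the Main Result

Let $Z$ be a real three-mode matrix, and let $G,H,E$ be columnwise orthonormal with $s,t,u$ columns. We work with the projectors $U=GG'$, $V=HH'$, $W=EE'$, and write $S$ for the compact manifold of all such triples. Convergence always refers to $S$. Put

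$$P(V,W)=Z(V\otimes W)Z',\quad Q(W,U)=Z(W\otimes U)Z',\quad R(U,V)=Z(U\otimes V)Z',$$

where $Z$ is arranged with its first, second, or third mode as rows. The least squares problem is to maximize

$$p(U,V,W)=\operatorname{tr}UP=\operatorname{tr}VQ=\operatorname{tr}WR .$$

A point is stationary if $(I-U)PU$, $(I-V)QV$, and $(I-W)RW$ all vanish.

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the euclidean norm, and $A[x]$ for $x'Ax$. Eigenvalues are numbered in decreasing order. A *dominant projector* of $P$ projects on the span of eigenvectors for the $s$ largest eigenvalues. It is unique if and only if the *gap* $\lambda_s-\lambda_{s+1}$ is positive.

A main iteration consists of a $G$, an $H$, and an $E$ substep, each using the latest values of the other two matrices. In algorithm $\mathcal A_k$ the $G$ substep applies

$$G\mapsto PG(G'P^2G)^{-1/2}\tag{1}$$

$k$ times with $P$ held fixed. In $\mathcal A_\infty$ it replaces $U$ by a dominant projector of $P$. The other substeps are analogous. Thus $\mathcal A_1$ is TUCKALS3 and $\mathcal A_\infty$ is HOOI. All arithmetic is exact.

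*Tucker's start* consists of the dominant projectors of $P(I,I)$, $Q(I,I)$, and $R(I,I)$. Probabilities and null sets refer to the uniform distribution on $S$.

**Theorem 1.** For every sufficiently large integer $\nu$ there is an $l\times l\times l$ matrix $Z$, with $l=\nu^2+6$, for which the following holds when $s=t=u=l-5$.

(a.) The matrices $P,Q,R$ are positive definite throughout $S$, and Tucker's start is unique. For every finite $k\ge1$, algorithm $\mathcal A_k$ converges from every start. Its limit is a global maximum of $p$ for Tucker's start and for almost every start.

(b.) There is an open set of starts, which contains Tucker's start and whose probability tends to one as $\nu\to\infty$, from which $\mathcal A_\infty$ behaves as follows. Every eigenproblem has a positive gap. The main iterates have exactly two limit points, which are approached alternately and give different fitted matrices. At both of them

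$$\|(I-V)QV\|>1\qquad\text{and}\qquad p<\max_S p-\tfrac12 .$$

Section 3 produces the cycle for a small auxiliary function, and Section 4 builds this function into $Z$. Parts (b.) and (a.) are derived in Sections 5 and 6. The longer proofs are in the Appendix.

## 3. A Function of Three Unit Vectors

Define

$$D=\operatorname{diag}(1,1,\tfrac12),\qquad L=\operatorname{diag}(4,0,0),\qquad J=D^2+L=\operatorname{diag}(5,1,\tfrac14),$$

and let $Tv=Dv/|Dv|$ for unit vectors $v\in R^3$. If $v$ is proportional to $(1,r,g)$, we call $r$ its *ratio*. In these coordinates

$$T(r,g)=(r,g/2),\qquad J[v]=\frac14+\frac{19+3r^2}{4(1+r^2+g^2)} .\tag{2}$$

So $T$ preserves the ratio, and it increases $J[v]$ strictly when $g\ne0$.

Split each $x\in R^6$ into halves $x_+,x_-\in R^3$, and let $\bar L=L\oplus L$. For unit vectors $x,y,z$ put

$$h(x,y)=\sum_\pm\Big\{(x_\pm'Dy_\mp)^2-L[x_\pm]\,|y_\pm|^2-|x_\pm|^2L[y_\pm]-|x_\pm|^2|y_\pm|^2\Big\},$$

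$$\Phi(x,y,z)=h(x,y)+h(y,z)+h(z,x)+\bar L[x]+\bar L[y]+\bar L[z].$$

The function $\Phi$ is symmetric in its arguments and even in each, so we identify a vector with its negative.

A unit vector is *pure* if one of its halves vanishes. We then write it as $(+,v)$ or $(-,v)$, and speak of its *side* and its *direction* $v$. If three pure vectors are not all on one side, the one that stands alone is the *leader* and the others are *followers*. With leader direction $v$ and follower directions $w_1,w_2$,

$$\Phi=(v'Dw_1)^2+(v'Dw_2)^2+L[v]-1 .\tag{3}$$

In general $\Phi=M_+[x_+]+M_-[x_-]$ plus a term free of $x$, where, with $m_\pm=|y_\pm|^2+|z_\pm|^2$,

$$M_\pm=Dy_\mp y_\mp'D+Dz_\mp z_\mp'D+(1-m_\pm)L-\big(L[y_\pm]+L[z_\pm]+m_\pm\big)I.\tag{4}$$

Two cases are of particular importance. If $y=(+,v)$ and $z=(-,w)$, then

$$M_+=Dww'D-(L[v]+1)I,\qquad M_-=Dvv'D-(L[w]+1)I,\tag{5}$$

and hence $\lambda_1(M_+)-\lambda_1(M_-)=J[w]-J[v]$. If $y=(-,v)$ and $z=(-,w)$, then

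$$M_+=Dvv'D+Dww'D+L,\qquad \lambda_1(M_-)\le-2 .\tag{6}$$

In (6) we have $\lambda_1(M_+)\ge4$ and $\lambda_2(M_+)\le2$. The maximizing $x$ therefore lies on the $+$ side, and the gap is at least 2.

Now let $\Phi$ be maximized over its arguments in cyclic order. Each new vector is determined by the preceding two. Call such a pair, with older direction $v$ and newer direction $w$, *locked* if both vectors are pure, they lie on opposite sides, $J[w]>J[v]$, and $w$ has no zero coordinate.

**Lemma 2.** After a locked pair every maximizer is unique, the sides alternate, and the directions are $Tw,T^2w,\dots$. They converge to $\bar v=(1,r,0)'/\sqrt{1+r^2}$, where $r$ is the ratio of $w$. At each limit point of the triples, with $M$ the block of (4) on the leader's side,

$$|(I-\bar v\bar v')M\bar v|=\frac{4|r|}{1+r^2},\qquad \Phi=5-\frac{4r^2}{1+r^2}.\tag{7}$$

*Proof.* By (5) the maximizer has direction $Tw$ and lies opposite the newer vector. By (2) the new pair is locked again. In the limit all three directions equal $\bar v$, so that $M=2\bar v\bar v'+L$. This and (3) give (7). ∎

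The reason for the failure is that only the leader gains from turning towards the first coordinate axis. The substep just before the leader's own makes another vector the leader. Hence no vector is ever updated while it leads.

The stationary points of $\Phi$, on the other hand, present no obstacle.

**Lemma 3.** (a.) Every stationary point of $\Phi$ with negative semidefinite Hessian has $\Phi=5$. In particular $\max\Phi=5$. (b.) At a stationary point consisting of pure vectors not all on one side, either $\Phi=5$ or $\Phi\le4$.

## 4. The Construction of the Three-Mode Matrix

Each mode will be the space $R^6\oplus R^{\nu\times\nu}$, and $\Pi$ will denote the projector on the second summand. The intention is that this summand is always retained. Since $s=\nu^2+1$, one unit vector in $R^6$ then remains to be chosen.

To control the start, take $v_*=(8,4,1)'/9$ and

$$u_1=(+,v_*),\qquad u_2=(-,Tv_*),\qquad u_3=(+,T^2v_*),\qquad B_i=\beta u_iu_i',$$

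where $\beta>0$ is fixed below. Given $\beta$, choose $c$ so large that there are 36 bilinear forms $b$, and six independent linear forms $a$, with

$$\sum b(x,y)^2=h(x,y)+B_1[x]\,|y|^2+|x|^2B_2[y]+c|x|^2|y|^2,$$

$$\sum a(x)^2=\bar L[x]-2B_1[x]+c|x|^2 .$$

This is possible because for large $c$ the right-hand sides are positive definite quadratic forms in $x\otimes y$ and in $x$. Do the same, with the corresponding $B_i$, for the other two pairs and the other two single modes. Then replace every linear form $a$ by eleven copies of $a/\sqrt{11}$.

Give each bilinear form one label and each linear form two labels from $\{1,\dots,\nu\}$, all 504 labels being different. Regard $Z$ as a trilinear form in $(x,X_1)$, $(y,X_2)$, $(z,X_3)$, and define

$$Z=\operatorname{tr}(X_1X_2X_3)+\sum b(x,y)\,(X_3)_{jj}+\sum a(x)\,(X_2)_{ii}(X_3)_{jj}+\cdots .\tag{8}$$

Here $j$, or the pair $i,j$, is the labelling of the form concerned. The dots stand for the corresponding sums for $(y,z)$, $(z,x)$, $y$, and $z$. Apart from the trace term, (8) involves at most 510 coordinates per mode and does not depend on $\nu$.

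We state the properties of $P$ only, since those of $Q$ and $R$ are the same. Let $P_0$ be the $6\times6$ block of $P$ belonging to $R^6$. *Block diagonal* will refer to the three blocks $R^3\oplus R^3\oplus R^{\nu\times\nu}$.

Suppose that $V=\Pi+V_0$ and $W=\Pi+W_0$, where $V_0,W_0$ are nonzero projectors in $R^6$. Choose orthonormal bases of the ranges of $V$ and $W$ that consist of matrix units and vectors of $R^6$. Inserting one vector from each basis in (8) leaves a linear function of $x$ alone or of $X_1$ alone. This is because the labels are distinct, and the trace term vanishes when $X_2,X_3$ are different diagonal units. The quadratic form of $P$ is the sum of the squares of these functions. It therefore has no cross terms between $x$ and $X_1$, and

$$P_0[x]=\sum_y h(x,y)+\sum_z h(x,z)+\bar L[x]+(\operatorname{tr}V_0+\operatorname{tr}W_0-2)B_1[x]+\text{const}\cdot|x|^2,\tag{9}$$

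where $y,z$ run through the basis vectors in $R^6$. As $u_1$ is pure, $P$ is block diagonal.

If $V_0=yy'$ and $W_0=zz'$, then $B_1$ drops out, and $P_0$ equals $M_+\oplus M_-$ up to a multiple of $I$. Moreover

$$p(\Pi+xx',\Pi+yy',\Pi+zz')=\nu^3+6c+\Phi(x,y,z).\tag{10}$$

It remains to fix $\beta$. Let $x^\circ,y^\circ,z^\circ$ be first eigenvectors of $P_0(I,I)$, $Q_0(I,I)$, $R_0(I,I)$, and let $y^*$ be a first eigenvector of $Q_0(I,\Pi+x^\circ x^{\circ\prime})$. In all four matrices the coefficient of $B_i$ in (9) is at least 5. For large $\beta$ the first eigenvalues are thus simple and the four vectors are pure. They do not depend on $c$ or $\nu$, and as $\beta\to\infty$ they tend to $u_1,u_2,u_3,u_2$.

The pairs $(u_1,u_2)$ and $(u_2,u_3)$ are locked, with ratio $\frac12$. By (2) and (3),

$$\Phi(u_1,u_2,u_3)>|Dv_*|^2+J[v_*]-1=335.5/81>4 .$$

We can therefore fix $\beta$ such that

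(i) the pairs $(y^\circ,z^\circ)$ and $(x^\circ,y^*)$ are locked, and the ratios of $z^\circ$ and $y^*$ lie in $(0.4,0.6)$;

(ii) $\Phi(x^\circ,y^\circ,z^\circ)>4$.

The trace term gives every direction in $R^{\nu\times\nu}$ the weight $\nu$, while its value on unit vectors never exceeds one. This leads to estimates that are uniform in $\nu$.

For a projector $U$ of rank $l-5$, put $\alpha(U)=\|(I-U)\Pi\|$. By a dimension count its range contains a unit vector $x\in R^6$. Since $U$ and $\Pi+xx'$ have equal rank,

$$\|U-\Pi-xx'\|=\|(I-U)(\Pi+xx')\|=\alpha(U).\tag{11}$$

**Lemma 4.** There is a constant $C$ such that, for all large $\nu$ and all projectors $V,W$ of rank $l-5$, the matrix $P=P(V,W)$ has the following properties.

(a.) It is positive definite, it satisfies $\|P-\nu\Pi\|\le C$, and it is Lipschitz in each of $V$ and $W$ with constant $C$.

(b.) Its block diagonal part $P^\flat$ satisfies $\|P-P^\flat\|\le C(\alpha(V)+\alpha(W))$.

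(c.) If $U$ is any dominant projector of $P$, and $x$ is as in (11), then

$$\alpha(U)\le\frac C\nu\big(\alpha(V)+\alpha(W)\big),\qquad P_0[x]\ge\lambda_1(P_0)-\frac C\nu .$$

The matrix $P(I,I)$ is block diagonal, and equals $\nu\Pi$ plus a matrix bounded independently of $\nu$. For large $\nu$, Tucker's start is therefore unique and equal to

$$(\Pi+x^\circ x^{\circ\prime},\ \Pi+y^\circ y^{\circ\prime},\ \Pi+z^\circ z^{\circ\prime}).$$

## 5. The Failure of the Complete Iteration

Along the sequence of Lemma 2 the gaps tend to zero, so continuity does not show that neighboring sequences follow it. By Lemma 4, however, the disturbances vanish faster than the gaps.

**Lemma 5.** Let $(x_0,x_1)$ be a locked pair, let $r_1$ be the ratio of $x_1$, and let $\varepsilon>0$. There is an $\eta>0$, the same for all large $\nu$, with the following property. Let $U_0,U_1,U_2,\dots$ be successive projectors of $\mathcal A_\infty$, listed cyclically through the modes, and suppose that

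$$\|U_j-\Pi-x_jx_j'\|<\eta\qquad(j=0,1).$$

Then the eigenproblems for $U_2,U_3,\dots$ have positive gaps, and $U_j-\Pi-\bar x_j\bar x_j'\to0$. Here the $\bar x_j$ are pure, lie on alternating sides, and have a common direction proportional to $(1,r,0)$ with $|r-r_1|<\varepsilon$.

*Proof of Theorem 1 (b.).* Apply Lemma 5 to the two pairs in (i), with $\varepsilon$ so small that $r\in(0.4,0.6)$. The pair $(y^\circ,z^\circ)$ covers a neighborhood of Tucker's start.

Now take a random start $(U,V,W)$. For each coordinate vector $e$, the expectation of $|(I-V)e|^2$ is $5/l$, and likewise for $W$. The matrix $P_0$ is a fixed polynomial in the entries of $V$ and $W$ on 510 coordinates. Thus $P_0(V,W)\to P_0(I,I)$ in probability as $\nu\to\infty$.

The first eigenvalue of $P_0(I,I)$ is simple. By Lemma 4 (c.) and (11), the largest distance of a dominant projector of $P(V,W)$ from $\Pi+x^\circ x^{\circ\prime}$ therefore tends to zero in probability. The same argument applies to the next substep, with $\Pi+y^*y^{*\prime}$. A zero gap would allow two dominant projectors at distance one from each other. So with probability tending to one, the first two gaps are positive and the first two new projectors satisfy the hypothesis of Lemma 5 for $(x^\circ,y^*)$. These are open conditions on the start.

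In both cases the sides alternate at every substep. The main iterates thus alternate between the patterns $(+,-,+)$ and $(-,+,-)$, and have two limit points, in both of which the second mode leads. There $Q$ is block diagonal, so (7) and (10) give

$$\|(I-V)QV\|=\frac{4r}{1+r^2}>1,\qquad \max_S p-p\ge\frac{4r^2}{1+r^2}>\frac12 .$$

Finally, $P$ is positive definite, so the fitted matrix $UZ(V\otimes W)$ has the same column space as $U$. The two fitted matrices are therefore different. ∎

## 6. The Convergence with Finitely Many Inner Steps

The next lemma is a combination of known arguments: the monotonicity of (1) established by Kroonenberg & de Leeuw, the Łojasiewicz method as used by Uschmajew [2015] and Xu [2018], and the avoidance of saddle points [Lee et al., 2019].

**Lemma 6.** Suppose that $P,Q,R$ are positive definite throughout $S$, and let $k$ be finite. Then $\mathcal A_k$ converges from every start to a stationary point. For almost every start the Hessian of $p$ at the limit is negative semidefinite.

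*Proof of Theorem 1 (a.).* Lemma 6 applies by Lemma 4 (a.). Consider a stationary point with negative semidefinite Hessian. Each of $U,V,W$ is dominant there, since otherwise one of its eigenvectors could be rotated towards an omitted eigenvector with a larger eigenvalue.

By Lemma 4 (c.), the largest of $\alpha(U),\alpha(V),\alpha(W)$ is then at most $2C/\nu$ times itself, and so it is zero. Hence (10) applies, and Lemma 3 (a.) gives $p=\nu^3+6c+5$. A global maximum is itself a point of this kind, so all such points are global maxima.

From Tucker's start the matrices $P,Q,R$ remain block diagonal. Thus (1) preserves the form $\Pi+xx'$, as well as the purity and the side of $x$. By (ii) and monotonicity the limit has $\Phi>4$. By Lemma 3 (b.) it has $\Phi=5$. ∎

## 7. A Related Case: An Uncondensed Fourth Mode

Suppose that three-mode matrices $Z_1,\dots,Z_N$ are fitted with common component matrices and separate cores. The fourth mode is then left intact, as the third is in the Tucker2 model. This is the least squares problem underlying multilinear principal component analysis [Lu, Plataniotis & Venetsanopoulos, 2008]. The algorithms are those of Section 2, with $p,P,Q,R$ summed over the $Z_j$.

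Multiplying its terms by squared norms makes $\Phi$ a quadratic form in $x\otimes y\otimes z$. For a large constant $c'$ we may thus write, on unit vectors,

$$\Phi(x,y,z)+c'=\sum_{j=1}^{216}Z_j(x,y,z)^2>0\tag{12}$$

with trilinear forms $Z_j$. No auxiliary components are needed here, and the exceptional starts form a null set.

**Theorem 7.** For the $6\times6\times6\times216$ matrix in (12), with one component in each of the first three modes and the fourth mode uncondensed, the following holds for almost every start.

(a.) For every finite $k\ge1$, algorithm $\mathcal A_k$ converges to a global maximum.

(b.) Every eigenproblem of $\mathcal A_\infty$ has a positive gap. Its main iterates have exactly two limit points, and neither is stationary.

## 8. Final Remarks

The one-step device of TUCKALS3 was introduced for economy, but the convergence theorem depends on stopping the inner iteration. Theorem 1 also shows that Xu's gap condition at a limit point cannot be replaced by positive gaps at all iterates, even with uniformly positive definite $P,Q,R$.

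Three condensed modes are the fewest for which limit points can be nonstationary. With two, let $(U,V)$ be a limit point of the complete iteration. Then $V$ is optimal for $U$ by continuity, and $U$ is optimal for $V$ because the gains tend to zero [cf. Grippo & Sciandrone, 2000].

The fraction of components retained need not be large. Appending zero planes to $Z$ changes neither Tucker's start nor the iterates that follow it. The conclusions about convergence from that start therefore also hold with $s/l$ arbitrarily small.

The examples are special matrices, and the gaps decrease geometrically. We make no claim about perturbed data or about rounded arithmetic. Nor have we decided whether failure from almost every start, as in Theorem 7, is possible with only three modes.

## Appendix

### Proof of Lemma 3 (Section 3)

(b.) Let $v$ be the direction of the leader. By (5) the direction of each follower is an eigenvector of $Dvv'D$, so it equals $Tv$ or is orthogonal to $Dv$. Let $f\in\{0,1,2\}$ followers be of the first kind. Since

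$$D(Tv)(Tv)'Dv=D^2v,\tag{13}$$

stationarity of the leader says that $(fD^2+L)v=\lambda v$. By (3), $\Phi=\lambda-1$. The eigenvalues of these three diagonal matrices are 6 or at most 5.

(a.) 1. By the Hessian condition, each vector is a first eigenvector of its matrix $M_+\oplus M_-$. Suppose that neither $x$ nor $y$ is pure. Keep $z$ and the directions of the four halves fixed, and vary $|x_+|^2$ and $|y_+|^2$. Then $\Phi$ is affine in each of these two variables. Its mixed derivative is at most $-2$, because $h\le-1$ for pure vectors on the same side and $h\ge0$ for pure vectors on opposite sides. The Hessian would be indefinite. Hence at least two of the vectors are pure.

(a.) 2. Suppose that all three are pure. By (6) they are not on one side. In the notation of part (b.) we have $f=2$ and $\lambda\ge4$. The eigenvalues of $2D^2+L$ are $6,2,\frac12$, so $\Phi=5$.

(a.) 3. Suppose that $x$ is not pure. By (6) the other two vectors lie on opposite sides, say $y=(+,v)$ and $z=(-,w)$. By (5), $J[v]=J[w]=:\bar J$, and

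$$x_-=\sqrt\pi\,Tv,\qquad x_+=\pm\sqrt{1-\pi}\,Tw,\qquad 0<\pi<1 .$$

Put $\kappa=v'Dw$. Dropping multiples of $I$ from (4) and using (13), the eigenvector equations for $y$ and $z$ become

$$\kappa Dw+\pi Jv=\lambda v,\qquad \kappa Dv+(1-\pi)Jw=\mu w .\tag{14}$$

Here $\lambda=\kappa^2+\pi\bar J$ and $\mu=\kappa^2+(1-\pi)\bar J$. These are first eigenvalues of matrices that exceed $\pi L$ and $(1-\pi)L$ by positive semidefinite terms. Hence $\lambda+\mu\ge4$, and $\bar J\ge4-2\kappa^2\ge2$.

For $i=2,3$ let $\Delta=\bar J-J_{ii}\ge1$. The $i$th coordinates of (14) form a homogeneous system in $(v_i,w_i)$ with determinant

$$\pi(1-\pi)\Delta^2+\kappa^2(\Delta-D_{ii}^2)+\kappa^4>0 .$$

So $v$ and $w$ both lie on the first axis. The value of $\Phi$ is then a weighted mean of two values (3), both equal to 5. ∎

### Proof of Lemma 4 (Section 4)

(a.) Since $|\operatorname{tr}X_1X_2X_3|\le|X_1||X_2||X_3|$, the form (8) is bounded on unit vectors by a constant $C_0$ independent of $\nu$. For a unit vector $e$ and a projector $W$ this gives $\|Z(ee'\otimes W)Z'\|\le C_0^2$.

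Two projectors of rank at least $l-5$ differ by a matrix of rank at most 10. Its spectral decomposition shows that $P$ has Lipschitz constant $10C_0^2$ in each argument on such projectors. The trace term contributes exactly $\nu\Pi$ to $P(I,I)$, and has no cross products with the other terms. Comparison with $P(I,I)$ now gives $\|P-\nu\Pi\|\le C_1$ for a constant $C_1$.

Let $A$ be the matrix obtained by inserting $(x,X_1)\ne0$ in (8). The quadratic form of $P$ at this vector is $|VAW|^2$, which is positive if $\operatorname{rank}A>10$. If $X_1\neq0$, the trace term has rank at least $\nu$ and the rest has rank at most 510. If $X_1=0$, the terms $a(x)(X_2)_{ii}(X_3)_{jj}$ give a diagonal submatrix with at least eleven nonzero entries.

(b.) By (11), (9), and the Lipschitz bound, $P$ lies within $10C_0^2(\alpha(V)+\alpha(W))$ of a block diagonal matrix. Taking the block diagonal part does not increase the spectral norm, so $\|P-P^\flat\|$ is at most twice this distance.

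(c.) Let $N=I-U$. Since $\|P_0\|\le C_1$, the six smallest eigenvalues of $P$ are at most $C_1$, and so $\|PN\|\le C_1$. As $N$ commutes with $P$,

$$(\Pi P\Pi)(\Pi N)=(\Pi N)(PN)-\Pi P(I-\Pi)N .$$

Taking norms gives $(\nu-2C_1)\,\alpha(U)\le\|P-P^\flat\|$, which proves the first inequality. In particular $\alpha(U)=O(1/\nu)$.

By (11), $N$ differs from $I-\Pi-xx'$ by a matrix of rank at most 10 and norm $\alpha(U)$. Therefore

$$\operatorname{tr}NP\ \ge\ \operatorname{tr}N(P-\nu\Pi)\ \ge\ \operatorname{tr}P_0-P_0[x]-10C_1\alpha(U).$$

But $N$ minimizes $\operatorname{tr}NP$ among projectors of rank five, so $\operatorname{tr}NP\le\operatorname{tr}P_0-\lambda_1(P_0)$. The second inequality follows. ∎

### Proof of Lemma 5 (Section 5)

We use two standard perturbation bounds. If a symmetric matrix with gap $\gamma>0$ receives a symmetric perturbation of norm $\delta$, its gap remains at least $\gamma-2\delta$. Moreover every new dominant projector lies within $4\delta/\gamma$ of the old one [Davis & Kahan, 1970].

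1. Put $\alpha_j=\alpha(U_j)$. For large $\nu$, Lemma 4 (c.) gives $\alpha_{j+1}\le(\alpha_{j-1}+\alpha_j)/2048$. Since $\alpha_0,\alpha_1<\eta$, induction yields

$$\alpha_j\le32\eta\cdot32^{-j}.\tag{15}$$

2. Let $v_0,v_1$ be the directions of $x_0,x_1$. Consider any unit vectors $v_2,\dots,v_j$ with

$$|v_{i+1}-Tv_i|\le\xi\,8^{-i}\qquad(1\le i<j).\tag{16}$$

As long as their coordinates $(r_i,g_i)$ stay in a fixed bounded set, the errors in these coordinates are $O(\xi8^{-i})$. Summing them by means of (2) gives

$$r_i=r_1+O(\xi),\qquad 2^{i-1}g_i=g_1+O(\xi).$$

For small $\xi$ this in turn keeps the coordinates in the bounded set.

On that set, (2) shows that $J[Tv]-J[v]$ is at least a positive multiple of $g^2$. Also $g_1\ne0$ and $J[v_1]>J[v_0]$. Hence there are $\xi_0,c_0>0$, depending only on $v_0$ and $v_1$, such that (16) with $\xi\le\xi_0$ implies

$$\min\{\tfrac14,\ J[v_j]-J[v_{j-1}]\}\ge3c_04^{-j}\qquad(j\ge1).\tag{17}$$

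3. We now define pure vectors $x_j$, with directions $v_j$, recursively. Let $P$ be the matrix from which $U_{j+1}$ is computed. Let $x_{j+1}$ lie on the side of $x_{j-1}$, with $v_{j+1}$ a first eigenvector of the block of $P$ on that side. Put $e_j=\|U_j-\Pi-x_jx_j'\|$.

Up to a common multiple of $I$, the two small blocks of $P$ lie within $C(e_{j-1}+e_j)$ of the blocks (5) for $v=v_{j-1}$ and $w=v_j$. The first of those has gap $|Dv_j|^2\ge\frac14$. Hence, for a suitable constant $K$ independent of $\nu$,

$$|v_{j+1}-Tv_j|\le K(e_{j-1}+e_j).\tag{18}$$

Define

$$\gamma_j=\min\{\tfrac14,\ J[v_j]-J[v_{j-1}]\}-K(e_{j-1}+e_j).$$

By Lemma 4 (a.), all eigenvalues of the large block exceed those of the small blocks. If $\gamma_j>0$, the matrix $P^\flat$ therefore has dominant projector $\Pi+x_{j+1}x_{j+1}'$ and gap at least $\gamma_j$. By Lemma 4 (b.), with $K$ large enough,

$$\operatorname{gap}(P)\ge\gamma_j-K(\alpha_{j-1}+\alpha_j),\qquad e_{j+1}\le K(\alpha_{j-1}+\alpha_j)/\gamma_j .\tag{19}$$

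4. Put $K_1=\max\{8,\,4224K/c_0\}$ and $\xi=9KK_1\eta$. Take $\eta$ so small that $\xi\le\min\{\xi_0,c_0\}$ and $1056K\eta\le c_0$. We claim that

$$e_j\le K_1\eta\,8^{-j}\qquad\text{for all }j.$$

This holds for $j=0,1$. Suppose it holds up to $j$. Then (18) gives (16), and (17) gives $\gamma_j\ge2c_04^{-j}$. By (15), $\alpha_{j-1}+\alpha_j\le1056\eta\cdot32^{-j}$. Now (19) shows that the gap is at least $c_04^{-j}$, and that

$$e_{j+1}\le(528K/c_0)\,\eta\,8^{-j}\le K_1\eta\,8^{-j-1}.$$

Thus (16) holds for all $j$. The increments of $r_j$ are summable, $g_j\to0$, and $\lim r_j=r_1+O(\eta)$. Decreasing $\eta$ if necessary completes the proof. ∎

### Proof of Lemma 6 (Section 6)

1. By compactness, the eigenvalues of $P,Q,R$ lie in an interval $[c_1,c_2]$ with $c_1>0$. Let $G_+$ be the image of $G$ under (1). Then $PG=G_+A$, where $A=(G'P^2G)^{1/2}$ has its eigenvalues in the same interval. By convexity,

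$$\operatorname{tr}G_+'PG_+-\operatorname{tr}G'PG\ \ge\ 2\operatorname{tr}(G_+-G)'PG=\operatorname{tr}(G_+-G)A(G_+-G)'\ \ge\ c_1|G_+-G|^2 .$$

Furthermore

$$|(I-GG')PG|=|(I-GG')(G_+-G)A|\le c_2|G_+-G|.$$

Let $F:S\to S$ be one main iteration. Add these estimates over its $3k$ inner steps, and use that the gradient is Lipschitz. For some $c_3>0$ and all $\sigma\in S$ we obtain

$$p(F\sigma)-p(\sigma)\ge c_3\big(|F\sigma-\sigma|^2+|\operatorname{grad}p(\sigma)|^2\big).\tag{20}$$

For an analytic function on a compact analytic manifold, any sequence whose steps satisfy (20) converges to a stationary point [Absil, Mahony & Andrews, 2005; Schneider & Uschmajew, 2015].

2. A substep moves one subspace by an invertible matrix, such as $P^k$, which depends only on the other two subspaces. Hence $F$ is a diffeomorphism of $S$, and it fixes every stationary point.

In local coordinates at such a point, let $q$ be the quadratic part of $p$ and let $\Lambda$ be the derivative of $F$. Expanding (20) to second order gives

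$$q(\Lambda\zeta)\ge q(\zeta)+c_4|\nabla q(\zeta)|^2$$

for some $c_4>0$. Every quadratic form satisfies $q\le c_5|\nabla q|^2$ for some $c_5>0$. If $q(\zeta)>0$, it follows that $q(\Lambda^i\zeta)$ grows geometrically. So $\Lambda$ has an eigenvalue of modulus greater than one.

For a diffeomorphism, the starts that converge to fixed points with such an eigenvalue form a null set [Lee et al., 2019]. ∎

### Proof of Theorem 7 (Section 7)

Part (a.) follows from (12), Lemma 3 (a.), and Lemma 6, whose proof is unaffected by summation over the $Z_j$. For part (b.), by Lemma 2, it suffices to show that almost every sequence reaches a locked pair without meeting a tie.

1. In (4) fix $z$, $y_+$, and $\rho=|y_-|>0$. Write $y_-=\rho\omega$, with $\omega$ on the unit sphere of $R^3$. Then

$$M_+=A+\rho^2D\omega\omega'D,\qquad M_-=\tilde A-\rho^2L[\omega]I,$$

with $A,\tilde A$ fixed. Let $e$ be a first eigenvector of $A$. On the hemisphere $e'D\omega>0$ we have $\lambda_1(M_+)>\lambda_1(A)\ge\lambda_2(M_+)$. There the first eigenvalue of $M_+$ is simple, and both it and its eigenvector $v$ are analytic in $\omega$.

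The function $\lambda_1(M_+)+\rho^2L[\omega]$ is even and continuous on the sphere. It is at least $\lambda_1(A)+4\rho^2$ on the first axis, and at most $\lambda_1(A)+\rho^2/4$ on the third. So it is not constant on the hemisphere, and $\lambda_1(M_+)=\lambda_1(M_-)$ holds only on a null set of $\omega$.

The map $\omega\mapsto v$ has finite fibers. Indeed, put $d=\rho D\omega$ and $\tau=d'v$. Then $\tau\ne0$, because $\lambda_1(M_+)>\lambda_1(A)$. The eigenvector equation gives

$$d=\tau v-(I-vv')Av/\tau ,$$

and $|D^{-1}d|=\rho$ is a nontrivial polynomial equation for $\tau$. An analytic map between connected surfaces with finite fibers has a nonzero Jacobian almost everywhere. Hence inverse images of null sets under $\omega\mapsto v$ are null. All of this also holds with the sides exchanged.

2. Apply step 1 and Fubini's theorem to each of the first two substeps. Almost surely neither meets a tie. The two vectors produced are pure, and their joint distribution is absolutely continuous with respect to area measure on pairs of pure vectors.

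This property persists until the pair is locked. For a pair on one side, it follows from (6) and step 1. For a pair on opposite sides, with older direction $v$ and newer direction $w$, almost surely $J[v]\neq J[w]$ and no coordinate vanishes. Either the pair is locked, or by (5) the next pair has directions $(w,Tv)$ and lies on one side. The latter map preserves absolute continuity, because $T$ is a diffeomorphism.

3. It remains to exclude sequences that never lock, although they have no ties and no zero coordinates in their directions. In such a sequence, pairs on opposite sides and pairs on one side alternate. Let $(v_i,w_i)$ be the directions of the successive pairs on opposite sides. Then $v_{i+1}=Tv_i$, and $w_{i+1}$ is the first eigenvector of

$$Dw_iw_i'D+Dv_{i+1}v_{i+1}'D+L .\tag{21}$$

By (2), $v_i$ converges to some $\bar v$ proportional to $(1,r,0)$ with $r\neq0$.

The substep that computes $w_{i+1}$ replaces $v_i$, on the same side. Its gap is at least 2, so it increases $\Phi$ by at least $2(1-(v_i'w_{i+1})^2)$. The increases tend to zero, and hence $w_i\to\bar v$ as well. Passing to the limit in (21), we find that $\bar v$ is an eigenvector of $2\bar v\bar v'+L$, and thus of $L$. This contradicts $r\ne0$. ∎

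## REFERENCE NOTES

1. Fahrbach, M. & Ghadiri, M. *A tight lower bound for the approximation guarantee of higher-order singular value decomposition* (arXiv:2508.06693), 2025.
2. Li, R.-C., Wang, L. & Yang, M. *Convergence analysis of two alternating iterative schemes for Tucker decomposition* (arXiv:2605.17793), 2026.
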